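\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{\bf Unlinking Theorem for Convex Polynomials and for Quasi-convex Polynomials Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad Let $X$ be a standard Gaussian vector in $\R^n$. The U-conjecture of Kagan, Linnik and Rao asserts that two polynomials $f$ and $g$ for which $f(X)$ and $g(X)$ are independent must be unlinked, that is, must depend on disjoint sets of coordinates in some orthonormal basis. Hong and Hu proved this when both polynomials are symmetric and quasi-convex. We prove it, without any symmetry or centering assumption, when each polynomial is either convex, or quasi-convex and bounded below. In particular, the conjecture holds for all pairs of convex polynomials. We also prove it for two quasi-convex polynomials of which one is minimized at the origin, and for a class of non-convex polynomials. The main step combines a uniqueness theorem for moments with the Lindemann--Weierstrass theorem.

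\medskip

\noindent{\bf Keywords}\quad U-conjecture; convex polynomial; quasi-convex polynomial; Lindemann--Weierstrass theorem

\smallskip

\noindent{\bf Mathematics Subject Classification (2020)}\quad 62E10; 62H05; 60E15; 11J81

\section{Introduction and main results}

Throughout, $\mu_n$ denotes the standard Gaussian measure on $\R^n$, and $X$ has law $\mu_n$. Two functions $f$ and $g$ on $\R^n$ are called {\it unlinked} if, in some orthonormal coordinate system and for some $0\le k\le n$, $f$ depends only on the first $k$ coordinates and $g$ only on the remaining ones. In that case $f(X)$ and $g(X)$ are independent. Kagan, Linnik and Rao \cite{KLR73} asked whether the converse holds for polynomials. The assertion that it does is known as the U-conjecture. The case $n=2$ and several other special cases are treated in \cite[Sections 11.4--11.6]{KLR73}.

Much of the later work uses convexity. Bhandari and DasGupta \cite{BD94} unlinked symmetric convex functions under an extra hypothesis, which is now supplied by Royen's Gaussian correlation inequality \cite{Royen}. Bhandari and Basu \cite{BB06} dealt with nonnegative convex polynomials such that $f(0)=0$. Harg\'e \cite{Har05} dealt with convex functions in $L^2(\mu_n)$ such that $f$ is real analytic and minimized at the origin. (We quote these results in the form given in \cite{HH}.) In another direction, Malicet, Nourdin, Peccati and Poly \cite{MNPP16} verified the conjecture for certain sums of squares of eigenfunctions of the Ornstein--Uhlenbeck operator.

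The work closest to ours is that of Hong and Hu \cite{HH}. Answering a question from \cite{BB06}, they showed that independent quasi-convex polynomials are unlinked if both are symmetric, meaning $f(-x)=f(x)$ and $g(-x)=g(x)$. More recently, Nakamura and Tsuji \cite{NT} extended the Gaussian correlation inequality to convex sets with Gaussian barycenter at the origin. They also showed that two such sets are independent only if they are cylinders over orthogonal subspaces.

Each of these convexity results ties the functions or sets to the center of the Gaussian measure. Part (i) of our main theorem has no condition of this kind.

\begin{thm}\label{main}
Let $f$ and $g$ be quasi-convex polynomials on $\R^n$ such that $f(X)$ and $g(X)$ are independent. Then $f$ and $g$ are unlinked in each of the following cases.

{\rm (i)} Each of $f$ and $g$ is bounded below or convex.

{\rm (ii)} $f(x)\ge f(0)$ for all $x\in\R^n$.
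\end{thm}

A symmetric quasi-convex function is minimized at the origin. Hence each part contains the unlinking theorem of \cite{HH}, as well as that of \cite{BB06}. Part (i) settles the U-conjecture for convex polynomials. Part (ii) shows that the symmetry of just one polynomial suffices. The quasi-convex pairs that we do not cover are described in Remark \ref{rem-left}.

We derive part (i) from the next result, in which $f$ need not be a polynomial and neither function need be quasi-convex. We write $P_V$ for the orthogonal projection onto a subspace $V$. A function is {\it coercive} if it tends to $+\infty$ at infinity, and a {\it minimizer} is always a global one.

\begin{thm}\label{general}
Let $V$ and $W$ be nonzero subspaces of $\R^n$. Let $F:V\to\R$ be a continuous coercive function with finitely many minimizers. Let $G:W\to\R$ be a polynomial satisfying one of the following conditions.

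{\rm (a)} $G$ is quasi-convex and coercive.

{\rm (b)} $G$ is nonconstant, its homogeneous part of top degree is positive on $W\setminus\{0\}$, and it has a unique minimizer, at which its Hessian is nonsingular.

\noindent If $F(P_VX)$ and $G(P_WX)$ are independent, then $V\perp W$.
\end{thm}

Without centering, convex polynomials can be uncorrelated and yet not unlinked (Remark \ref{rem-ex}), so the covariance argument of \cite{BD94,HH} does not extend. We argue as follows. Conditioning $F$ to be near its minimum shows that $G$ has the same law under the standard Gaussian measure and under a finite mixture of Gaussian measures with a common covariance matrix $\Gamma\le I$. Comparing the two measures near the minimizer of $G$ expresses $\sqrt{\det\Gamma}$ as an average of exponentials. We show that if $\det\Gamma\neq1$ were possible, it would be possible with all the data algebraic. The Lindemann--Weierstrass theorem rules this out. Hence $\Gamma=I$, which means $V\perp W$.

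\section{Proof of Theorem \ref{general}}

We begin with notation and some lemmas. Positive constants $c$ and $C$ may change from line to line.

Recall that $g$ is {\it quasi-convex} if all the sets $\{g\le t\}$ are convex. Equivalently, its value at a convex combination of finitely many points never exceeds the largest of its values at those points. For a polynomial $g$ on $\R^n$, consider the subspace
$$
S_g=\{v\in\R^n:\ g(x+\lambda v)=g(x)\ \text{for all } x\in\R^n,\ \lambda\in\R\}.
$$
Then $g=g\circ P_{S_g^\perp}$, and two polynomials $f$ and $g$ are unlinked exactly when $S_f^\perp$ is orthogonal to $S_g^\perp$. The first lemma is Corollaries 2.2 and 2.3 of \cite{HH}, and we recall the short proof.

\begin{lem}\label{line}
If a quasi-convex polynomial $g$ is bounded above on a line $x_0+\R v$, then $v\in S_g$.
\end{lem}

\begin{proof}
Fix $x$. The polynomial $p(\lambda)=g(x+\lambda v)$ is bounded above, because $p(\lambda)\le\max\{g(2x-x_0),g(x_0+2\lambda v)\}$. If it were not constant, it would tend to $-\infty$ in both directions. This contradicts $p(0)\le\max\{p(\lambda),p(-\lambda)\}$.
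\end{proof}

Given linear coordinates $x_1,\dots,x_k$ on $\R^k$ and positive integers $d_1,\dots,d_k$, define the {\it weight} of a monomial $x^a$ and the dilations $\delta_t$, $t>0$, by
$$
\wt(a)=\sum_{i=1}^k \frac{a_i}{d_i},\qquad \delta_tx=(t^{1/d_1}x_1,\dots,t^{1/d_k}x_k).
$$

\begin{defi}\label{adm}
A polynomial $g$ on $\R^k$, $k\geq1$, is {\it semi-elliptic} if, for some linear coordinates and some $d_1,\dots,d_k$, all its monomials have weight at most $1$ and the sum $g_0$ of its terms of weight $1$ is positive on $\R^k\setminus\{0\}$. It is {\it admissible} if, in addition, the set $\{g\le\inf g+\varepsilon\}$ is convex for all small $\varepsilon>0$.
\end{defi}

Let $g$ be semi-elliptic. Positivity of $g_0$ on the axes forces the $d_i$ to be even. Since $g_0(\delta_tx)=tg_0(x)$, compactness gives
\begin{equation}\label{growth}
g_0(x)\ge c\sum_{i=1}^k|x_i|^{d_i},\qquad |x^a|\le C\,g_0(x)^{\wt(a)}\quad\text{if }\wt(a)\le1.
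\end{equation}
It follows that $g\ge g_0/2-C$, so $g$ is coercive and grows at least quadratically. An admissible polynomial has exactly one minimizer. Indeed, its minimizers form a convex set, and a coercive polynomial cannot be constant on a segment.

\begin{lem}\label{affine}
Semi-ellipticity is preserved by composition with invertible affine maps. Moreover, the coordinates in Definition \ref{adm} can be chosen orthonormal.
\end{lem}

\begin{proof}
Invariance under linear maps is built into the definition, and a translation only adds terms of weight less than $1$. For the second claim, arrange that $d_1\ge\dots\ge d_k$. Applying the Gram--Schmidt process to the linear forms $x_1,\dots,x_k$, we get orthonormal coordinates $x'$ with $x_i=\sum_{j\le i}b_{ij}x'_j$ and $b_{ii}\ne0$. Give $x_j'$ the weight $1/d_j$. The substitution does not increase weights. The new part of weight $1$ is $g_0(Bx')$, where $B$ is obtained from $(b_{ij})$ by keeping only the entries with $d_i=d_j$. This matrix is triangular and invertible, so the claim follows.
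\end{proof}

The next lemma is an analogue at infinity of Schulz's local normal form for convex functions of finite type \cite{Schulz}.

\begin{lem}\label{qc}
If a nonconstant quasi-convex polynomial $g$ is bounded below, then its restriction to $S_g^\perp$ is admissible.
\end{lem}

\begin{proof}
Only semi-ellipticity needs proof. We may assume that $g\ge0$ on $\R^k$ and $S_g=\{0\}$. Let $d(v)$ be the degree of $\lambda\mapsto g(\lambda v)$, where constants have degree $0$. By Lemma \ref{line}, $d(v)\ge1$ for $v\ne0$. Since
$$
0\le g(\lambda(u+v))\le\max\{g(2\lambda u),g(2\lambda v)\},
$$
the sets $W_j=\{v:d(v)\le j\}$ form an increasing sequence of subspaces. Choose a basis $e_1,\dots,e_k$ such that, with $d_i=d(e_i)$, each $W_j$ is spanned by the $e_i$ with $d_i\le j$. In the corresponding coordinates we have, for each fixed $x$,
$$
0\le g(\delta_tx)\le\max_i g(kt^{1/d_i}x_ie_i)=O(t)\qquad(t\to\infty).
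$$
Thus $g$ has no terms of weight greater than $1$, and $g_0(x)=\lim_{t\to\infty}g(\delta_tx)/t$. In particular, $g_0$ is nonnegative and quasi-convex.

The set $N=\{g_0=0\}$ is therefore convex, and it contains $0$. If $v\in N$, the polynomial $g_0$ vanishes on the segment $[0,v]$, and hence on $\R v$. So $N$ is a subspace, and it is invariant under the diagonal map $\delta_2$. If $N\ne\{0\}$, it contains an eigenvector $u$ of $\delta_2$. This is a nonzero vector in the span of $\{e_i:d_i=d\}$ for some $d$. Then $g(t^{1/d}u)=g(\delta_tu)=o(t)$, so $u\in W_{d-1}$. This contradicts the choice of the basis.
\end{proof}

We shall need to pass from equality of moments to equality of laws. This requires an argument, since even the sixth power of a standard normal variable is not determined by its moments \cite{Berg}. We use the following case of the classical two-constants theorem.

\begin{lem}\label{two}
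Let $h$ be holomorphic on $\{\re s>0\}$, with $|h|\le M$ everywhere and $|h|\le Me^{-L}$ on $[R,\infty)$, where $M,L,R>0$. Then
$$
|h(s)|\le M\exp\Big(-\frac{2Ls}{\pi R}\Big),\qquad 0<s<R.
$$
\end{lem}

\begin{proof}
On the half-plane slit along $[R,\infty)$, the function $\omega(s)=\frac2\pi\re\arcsin(s/R)$ is bounded and harmonic. Its boundary values are $0$ on the imaginary axis and $1$ on the slit. The subharmonic function $\log|h/M|+L\omega$ is bounded above, and its upper limit at each finite boundary point is at most $0$. By the Phragm\'en--Lindel\"of principle it is nonpositive. Finally, $\omega(s)\ge2s/(\pi R)$ for $0<s<R$.
\end{proof}

The proof of the next lemma follows the idea of Watson's uniqueness theorem and of its version with several scales in the theory of multisummability \cite{MR}. No result from that theory is needed.

\begin{lem}\label{moments}
Let $g_1,\dots,g_r$ be semi-elliptic polynomials on $\R^k$, let $Y$ have law $\mu_k$, and let $c_1,\dots,c_r\in\R$. If $\sum_jc_j\E[g_j(Y)^l]=0$ for all integers $l\ge0$, then $\sum_jc_jP(g_j(Y)\in A)=0$ for all Borel sets $A\subset\R$.
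\end{lem}

\begin{proof}
After adding a common constant, we may assume that all $g_j\ge0$. The function
$$
Z(t)=\sum_jc_j\,\E\big[e^{-g_j(Y)/t}\big]
$$
is then bounded and holomorphic on $\{\re t>0\}$. By uniqueness of the Laplace transform, it suffices to show that $Z\equiv0$.

\smallskip
{\bf Step 1: a first decay rate.} Let $d=\max_j\deg g_j$. For $u\ge0$ and $N\geq1$ we have $|e^{-u}-\sum_{l<N}(-u)^l/l!|\le u^N$. By the hypothesis and the bound $\E|Y|^{dN}\le(CN)^{dN/2}$,
$$
|Z(t)|\le\big(CN^{d/2}/t\big)^N\qquad(t>0,\ N\ge1).
$$
For large $t$, the choice $N=\lfloor(t/(eC))^{2/d}\rfloor$ gives $|Z(t)|\le e^{-N}$. Hence
$$
\gamma:=\sup\{\alpha>0:\ Z(t)=O(e^{-t^\alpha})\text{ as }t\to+\infty\}\ge 2/d.
$$
In Steps 2 and 3 we assume that $\gamma<\infty$ and reach a contradiction.

\smallskip
{\bf Step 2: truncation and analytic continuation.} For each $g_j$, choose orthonormal coordinates and exponents $d_i$ as in Lemma \ref{affine}. These may depend on $j$. Call the $i$-th coordinate {\it slow} if $2/d_i\le\gamma$, and {\it fast} otherwise. Fix a finite $\beta>\gamma$ such that $\beta<2/d_i$ for every fast coordinate of every $g_j$. Define $\kappa\in(0,\gamma)$ by $1/\kappa=1/\gamma+1/2$.

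Fix $j$ and write $g=g_j$. Write $x=(y,z)$, where $y$ collects the slow coordinates and $z$ the fast ones. Either group may be empty, in which case the corresponding integration below is omitted. For $T>1$, let $B_T=\{z:|z_i|\le T^{\beta/2}\text{ for all }i\}$ and
$$
Z_{j,T}(t)=\int_{\{z\in B_T\}}e^{-g(y,z)/t}\,d\mu_k(y,z),\qquad t>0.
$$
The Gaussian tail bound gives
\begin{equation}\label{trunc}
\Big|Z(t)-\sum_jc_jZ_{j,T}(t)\Big|\le Ce^{-T^\beta/2}\qquad(t>0).
\end{equation}
We claim that, for large $T$, the function $w\mapsto Z_{j,T}(e^w)$ extends holomorphically to the half-strip
$$
\Pi_T=\{w:\ \re w>\log T,\ |\im w|<\pi/(2\kappa)\},
$$
and is bounded there by $Ce^{k\re w}$, with $C$ independent of $T$.

To prove this, let $\Omega_T$ be the convex open set of all $(w,\zeta)\in\mathbb{C}^2$ with
$$
\re w>\log T,\quad|\re(\zeta-w)|<1,\quad|\im(\zeta-w)|<\frac\pi4,\quad|\im\zeta|<\frac\pi{2\gamma}.
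$$
Its projection onto the $w$-plane is $\Pi_T$. Put $(D_\zeta y)_i=e^{\zeta/d_i}y_i$ and $\sigma=\sum_{i\text{ slow}}1/d_i\le k$. On $\Omega_T$ define
$$
J(w,\zeta)=\frac{e^{\sigma\zeta}}{(2\pi)^{k/2}}\int_{B_T}\!\int\exp\Big(-e^{-w}g(D_\zeta y,z)-\sum_{i\text{ slow}}\frac{e^{2\zeta/d_i}y_i^2}{2}-\frac{|z|^2}2\Big)\,dy\,dz.
$$

We estimate the integrand. For slow $i$ we have $|\im(2\zeta/d_i)|<\pi/2$, so $\re e^{2\zeta/d_i}>0$. Next, $e^{-\zeta}g(D_\zeta y,z)-g_0(y,0)$ is a fixed linear combination of terms
$$
e^{(\wt(a)-1)\zeta}y^az^b,
$$
where $\wt(a)+\wt(b)\le1$, and where $b\neq0$ or $\wt(a)<1$. Write $|b|=\sum_ib_i$. If $b\ne0$, then $\beta|b|/2<\wt(b)$ by the choice of $\beta$. So $\eta=1-\wt(a)-\beta|b|/2$ is positive for each of these terms. By (\ref{growth}), such a term has modulus at most $CT^{-\eta}(1+g_0(y,0))$ when $z\in B_T$ and $\re\zeta>\log T-1$. Thus, for large $T$,
$$
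\big|e^{-\zeta}g(D_\zeta y,z)-g_0(y,0)\big|\le\tfrac14\big(1+g_0(y,0)\big).
$$
Multiplying by $e^{\zeta-w}$, we obtain on $\Omega_T$
$$
\re\big(e^{-w}g(D_\zeta y,z)\big)\ge|e^{\zeta-w}|\Big(\Big(\frac1{\sqrt2}-\frac14\Big)g_0(y,0)-\frac14\Big)\ge\frac18g_0(y,0)-1.
$$
The integrand is therefore dominated by $\exp(1-g_0(y,0)/8-|z|^2/2)$, which is integrable over $\R^k$ by (\ref{growth}). Hence $J$ is holomorphic on $\Omega_T$, and $|J|\le Ce^{k\re w}$.

At real points of $\Omega_T$, the change of variables $y'=D_\zeta y$ gives $J(w,\zeta)=Z_{j,T}(e^w)$. So $\partial J/\partial\zeta$ vanishes on a nonempty open subset of $\R^2$, and by the identity theorem it vanishes on $\Omega_T$. As $\Omega_T$ is convex, $J$ is a function of $w$ alone. This proves the claim.

\smallskip
{\bf Step 3: improving the rate.} Fix $\alpha\in(\kappa,\gamma)$. The constants in this step may depend on $\alpha$, but not on $T$. By Step 2, the function
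$$
H_T(w)=e^{-kw}\sum_jc_jZ_{j,T}(e^w)
$$
is holomorphic on $\Pi_T$, with $|H_T|\le C$. For real $w\ge(\beta/\alpha)\log T$ we have $|Z(e^w)|\le Ce^{-T^\beta}$, so $|H_T(w)|\le Ce^{-T^\beta/2}$ by (\ref{trunc}).

The map $s=\sinh(\kappa(w-\log T))$ sends $\Pi_T$ conformally onto $\{\re s>0\}$. Put $R=T^{\kappa(\beta/\alpha-1)}$. Every $s\in[R,\infty)$ comes from a real $w\ge(\beta/\alpha)\log T$. We apply Lemma \ref{two} with $L=T^\beta/2$ at the point $s=\sinh\kappa$, which corresponds to $e^w=eT$. Using (\ref{trunc}) once more, we get for large $T$
$$
|Z(eT)|\le CT^k\exp(-cT^\theta),\qquad\text{where }\ \theta=\beta-\frac\kappa\alpha(\beta-\alpha)\in(\alpha,\beta).
$$
Hence $\gamma\ge\theta$. Letting $\alpha\uparrow\gamma$ yields $\gamma\ge\beta-\frac\kappa\gamma(\beta-\gamma)>\gamma$, a contradiction.

\smallskip
{\bf Step 4: conclusion.} We now know that $\gamma=\infty$. In particular, $|Z|\le Ce^{-R^2}$ on $[R,\infty)$, with $C$ independent of $R$. Apply Lemma \ref{two} to $Z$ with $L=R^2$, and let $R\to\infty$. This gives $Z(t)=0$ for all $t>0$.
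\end{proof}

The following lemma will exclude degenerate Gaussian measures. Here $\vol_j$ is $j$-dimensional volume, and $\vol_0$ is counting measure.

\begin{lem}\label{section}
Let $g$ be an admissible polynomial on $\R^k$ with minimizer $x_0$, and let $K_\varepsilon=\{g\le g(x_0)+\varepsilon\}$. If $H$ is a subspace of dimension $j<k$, then
$$
\vol_k(K_\varepsilon)=o\big(\vol_j(K_\varepsilon\cap(x_0+H))\big)\qquad(\varepsilon\downarrow0).
$$
\end{lem}

\begin{proof}
Assume that $x_0=0$, that $g(0)=0$, and that $\varepsilon$ is small enough for $K_\varepsilon$ to be convex. For $x\in K_\varepsilon$, the polynomial $p(\lambda)=g(\lambda x)$ satisfies $p(0)=0$ and $0\le p\le\varepsilon$ on $[0,1]$. By equivalence of norms, its coefficients have modulus at most $C\varepsilon$, where $C$ depends only on $\deg g$. So there is $\rho\in(0,1)$, depending only on $\deg g$, with $p(-\rho)\le\varepsilon$. Thus $-\rho K_\varepsilon\subset K_\varepsilon$, and $K_\varepsilon-K_\varepsilon\subset(1+1/\rho)K_\varepsilon$.

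Consequently, every section of $K_\varepsilon$ parallel to $H$ has a translate contained in $(1+1/\rho)(K_\varepsilon\cap H)$. By Fubini's theorem,
$$
\vol_k(K_\varepsilon)\le(1+1/\rho)^j\,\vol_j(K_\varepsilon\cap H)\,\vol_{k-j}(P_{H^\perp}K_\varepsilon).
$$
The last factor tends to $0$, because the compact sets $K_\varepsilon$ decrease to $\{0\}$.
\end{proof}

We come to the main step, which uses two classical theorems.
\begin{itemize}
\item The {\it Tarski--Seidenberg transfer principle} \cite[Section 5.2]{BCR}: a first-order sentence built from polynomial equations and inequalities with rational coefficients is true over $\R$ if and only if it is true over the field of real algebraic numbers.
\item The {\it Lindemann--Weierstrass theorem} \cite[Theorem 1.4]{Baker}: the exponentials of distinct algebraic numbers are linearly independent over the field of algebraic numbers.
\end{itemize}
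We also use Hilbert's basis theorem to reduce infinitely many moment equations to finitely many. This device is well known. See \cite{BS}, and see \cite{ZL} for an early finiteness result on polynomial statistics.

\begin{thm}\label{rigid}
Let $g$ be an admissible polynomial on $\R^k$. Let $\nu=\sum_{i=1}^rp_iN(m_i,\Gamma)$, where $p_i>0$, $\sum_ip_i=1$, $m_i\in\R^k$, and $\Gamma$ is symmetric and positive semidefinite. If $g$ has the same law under $\mu_k$ and under $\nu$, then $\det\Gamma=1$.
\end{thm}

\begin{proof}
{\bf Step 1: $\Gamma$ is nonsingular.} Let $x_0$ and $K_\varepsilon$ be as in Lemma \ref{section}. Suppose that the range $H$ of $\Gamma$ has dimension $j<k$. Since $\nu(K_\varepsilon)=\mu_k(K_\varepsilon)>0$ for all $\varepsilon>0$, the point $x_0$ lies in the support of $\nu$. So $x_0\in m_i+H$ for some $i$. On this affine space, $N(m_i,\Gamma)$ has a positive continuous density with respect to $\vol_j$. Hence, for small $\varepsilon$,
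$$
c\vol_j(K_\varepsilon\cap(x_0+H))\le\nu(K_\varepsilon)=\mu_k(K_\varepsilon)\le\vol_k(K_\varepsilon).
$$
This contradicts Lemma \ref{section}.

\smallskip
{\bf Step 2: passage to algebraic data.} Suppose that $\det\Gamma\ne1$. Fix the integers $k$, $r$, $d=\deg g$ and the exponents $d_1,\dots,d_k$ of $g$. Regard as real unknowns the coefficients of a polynomial $g$ of degree at most $d$, the numbers $p_i$, and the entries of $x_0$, $m_i$, $\Gamma$ and a $k\times k$ matrix $B$. Consider the following conditions.
\begin{itemize}
\item[(C1)] $B$ is invertible, and $g\circ B$ is semi-elliptic in the standard coordinates with exponents $d_1,\dots,d_k$. Moreover, $g(x)>g(x_0)$ for all $x\ne x_0$.
\item[(C2)] $p_i>0$, $\sum_ip_i=1$, $\Gamma$ is symmetric and positive definite, and $\det\Gamma\ne1$.
\item[(C3)] $\int g^l\,d\mu_k=\sum_ip_i\int g^l\,dN(m_i,\Gamma)$ for all integers $l\ge0$.
\end{itemize}
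The given data, with a suitable $B$, satisfy (C1)--(C3). Conditions (C1) and (C2) are first-order formulas with rational coefficients. Gaussian moments are polynomials with integer coefficients in the mean and the covariance, so each equation in (C3) is a polynomial equation over $\mathbb{Q}$ in the unknowns. By Hilbert's basis theorem, finitely many of these equations imply all the others.

The transfer principle now gives a solution in real algebraic numbers. The quantified conditions in (C1) and (C2) still hold over $\R$ for this solution, since by quantifier elimination they are equivalent, over both fields, to the same quantifier-free formulas \cite[Section 5.2]{BCR}. From now on $g,x_0,p_i,m_i,\Gamma$ denote this algebraic solution, and $\nu$ and $K_\varepsilon$ are defined from it.

\smallskip
{\bf Step 3: an impossible identity.} By Lemma \ref{affine}, the polynomials $g(x)$ and $g(m_i+\Gamma^{1/2}x)$ are semi-elliptic. By (C3), Lemma \ref{moments} applies to them with the coefficients $1$ and $-p_i$. So $g$ again has the same law under $\mu_k$ and under $\nu$, and in particular $\mu_k(K_\varepsilon)=\nu(K_\varepsilon)$.

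By (C1), the sets $K_\varepsilon$ are compact, have positive volume, and decrease to $\{x_0\}$. Dividing by $\vol_k(K_\varepsilon)$ and letting $\varepsilon\downarrow0$, we see that the densities of $\mu_k$ and $\nu$ agree at $x_0$. That is,
\begin{equation}\label{LW}
\sqrt{\det\Gamma}=\sum_{i=1}^rp_ie^{a_i},\qquad a_i=\tfrac12|x_0|^2-\tfrac12\langle\Gamma^{-1}(x_0-m_i),x_0-m_i\rangle.
\end{equation}
The numbers $\sqrt{\det\Gamma}$, $p_i$ and $a_i$ are algebraic. Collect the terms of (\ref{LW}) with equal exponents, reading the left side as $\sqrt{\det\Gamma}\,e^0$. If some $a_i$ were nonzero, the total coefficient of $e^{a_i}$ would be a positive algebraic number, contrary to the Lindemann--Weierstrass theorem. So all $a_i=0$, and $\sqrt{\det\Gamma}=\sum_ip_i=1$. This contradicts (C2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Identify $W$ isometrically with $\R^k$. We first check that $G$ is admissible. In case (a), coercivity gives $S_G=\{0\}$, and Lemma \ref{qc} applies. In case (b), $G$ is semi-elliptic with all $d_i=\deg G$. It is convex on a ball around its minimizer, and this ball contains $\{G\le\min G+\varepsilon\}$ for small $\varepsilon$.

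The event $A_\varepsilon=\{F(P_VX)\le\min F+\varepsilon\}$ has positive probability. By independence, conditioning on $A_\varepsilon$ does not change the law of $G(P_WX)$. Under this conditioning, $P_{V^\perp}X$ keeps its law and remains independent of $P_VX$. The compact sets $\{F\le\min F+\varepsilon\}$ decrease to the finite set of minimizers of $F$. So, along some sequence $\varepsilon\downarrow0$, the conditional law of $P_VX$ converges weakly to a probability measure $\sum_{i=1}^rp_i\delta_{v_i}$, where $p_i>0$ and each $v_i$ is a minimizer of $F$.

Since $G$ is continuous, it follows that $G$ has the same law under $\mu_k$ and under $\sum_ip_iN(P_Wv_i,\Gamma)$. Here $\Gamma$ is the covariance of $P_WP_{V^\perp}X$, so
$$
\langle\Gamma u,u\rangle=|P_{V^\perp}u|^2\le|u|^2,\qquad u\in W.
$$
The eigenvalues of $\Gamma$ lie in $[0,1]$, and their product is $1$ by Theorem \ref{rigid}. Hence $\Gamma=I$, which means that $W\subset V^\perp$.
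\end{proof}

\section{Proof of Theorem \ref{main}}

Two more lemmas are needed for convex polynomials that are not bounded below. The first is a known decomposition (compare \cite{SSW}), which follows quickly from Lemma \ref{qc}.

\begin{lem}\label{decomp}
Every convex polynomial $f$ can be written as $f(x)=\langle a,x\rangle+f_1(x)$, where $f_1$ is a convex polynomial that is bounded below and $a\in S_{f_1}$.
\end{lem}

\begin{proof}
The polynomial $h(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle$ is convex and nonnegative. Write $\nabla f(0)=a+a'$ with $a\in S_h$ and $a'\in S_h^\perp$, and put $f_1(x)=h(x)+f(0)+\langle a',x\rangle$. Then $f_1$ is convex and $a\in S_h\subset S_{f_1}$. If $h$ is constant, so is $f_1$. Otherwise $h$ grows at least quadratically on $S_h^\perp$ by Lemma \ref{qc}, and so $f_1$ is bounded below.
\end{proof}

\begin{lem}\label{linear}
Let $f(x)=\langle a,x\rangle+f_1(x)$, where $f_1$ is a quasi-convex polynomial that is bounded below and $a\in S_{f_1}$. Let $g$ be a quasi-convex polynomial such that $f(X)$ and $g(X)$ are independent. Then $a\in S_g$, and $f_1(X)$ and $g(X)$ are independent.
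\end{lem}

\begin{proof}
We may assume that $a\ne0$. For $\lambda\ge0$, let $Y_\lambda$ have law proportional to $e^{-\lambda f_1}\mu_n$. The component of $Y_\lambda$ in $S_{f_1}$ is standard Gaussian. Also $\E f_1(Y_\lambda)\le\E f_1(X)$, because $f_1(X)$ and $e^{-\lambda f_1(X)}$ have nonpositive covariance. By Lemma \ref{qc}, $f_1$ is constant or coercive on $S_{f_1}^\perp$. Markov's inequality now shows that the family $(Y_\lambda)_{\lambda\ge0}$ is tight.

Since $a\in S_{f_1}$, the law of $Y_\lambda-\lambda a$ is proportional to $e^{-\lambda f}\mu_n$. By independence, $g(Y_\lambda-\lambda a)$ has the same law as $g(X)$. Choose $R$ and $M$ such that $P(|Y_\lambda|\le R)>1/2$ for all $\lambda$ and $P(|g(X)|\le M)>1/2$. Then for every $\lambda\ge0$ there is a point $y_\lambda$ with
\begin{equation}\label{ylambda}
|y_\lambda|\le R,\qquad|g(y_\lambda-\lambda a)|\le M.
\end{equation}
For $0\le s<\lambda$, the closed convex set $\{g\le M\}$ contains $(1-\frac s\lambda)y_0+\frac s\lambda(y_\lambda-\lambda a)$. Letting $\lambda\to\infty$, we see that it contains $y_0-sa$. Hence, for every $x$ and every $s\geq0$,
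$$
g(x-sa)\le\max\{g(2x-y_0),g(y_0-2sa)\}\le\max\{g(2x-y_0),M\}.
$$

Suppose that $a\notin S_g$. By Lemma \ref{line}, none of the polynomials $s\mapsto g(x-sa)$ is constant, so each of them tends to $-\infty$ as $s\to+\infty$. Let $u_0,\dots,u_n$ be the vertices of a simplex containing the ball $\{|y|\le R\}$. Then
$$
g(y_\lambda-\lambda a)\le\max_ig(u_i-\lambda a)\to-\infty\qquad(\lambda\to\infty),
$$
which contradicts (\ref{ylambda}). Thus $a\in S_g$.

It follows that $\langle a,X\rangle$ is independent of the pair $(f_1(X),g(X))$. So for real $s$ and $t$,
$$
e^{-s^2|a|^2/2}\,\E e^{isf_1(X)+itg(X)}=\E e^{isf(X)+itg(X)}=e^{-s^2|a|^2/2}\,\E e^{isf_1(X)}\,\E e^{itg(X)}.
$$
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm (i)}]
Write $f(x)=\langle a,x\rangle+f_1(x)$ and $g(x)=\langle b,x\rangle+g_1(x)$, where $f_1$ and $g_1$ are quasi-convex and bounded below, $a\in S_{f_1}$ and $b\in S_{g_1}$. For a polynomial that is bounded below we take the linear term to be $0$, and otherwise we use Lemma \ref{decomp}.

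By Lemma \ref{linear}, $a\in S_g$, and $f_1(X)$ is independent of $g(X)$. By the same lemma applied to the pair $(g,f_1)$, we have $b\in S_{f_1}$, and $g_1(X)$ is independent of $f_1(X)$.

Next, $S_{f_1}^\perp$ is orthogonal to $S_{g_1}^\perp$. This is trivial if $f_1$ or $g_1$ is constant. Otherwise, by Lemma \ref{qc}, their restrictions to these subspaces are coercive and have unique minimizers, so Theorem \ref{general} (a) applies.

Thus $S_{f_1}^\perp$ is orthogonal to $\R b+S_{g_1}^\perp$, which contains $S_g^\perp$. The vector $a$ is also orthogonal to $S_g^\perp$. Since $S_f^\perp\subset\R a+S_{f_1}^\perp$, the polynomials $f$ and $g$ are unlinked.
\end{proof}

For part (ii) we use Ehrhard's inequality \cite{Ehr}. Let $\Phi$ be the standard normal distribution function. If $A,B\subset\R^m$ are nonempty convex sets of positive measure and $0<\theta<1$, then
$$
\Phi^{-1}\big(\mu_m(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\mu_m(A))+(1-\theta)\,\Phi^{-1}(\mu_m(B)).
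$$

\begin{proof}[Proof of Theorem \ref{main} {\rm (ii)}]
We may assume that $f$ and $g$ are nonconstant. Put $V=S_f^\perp$. By Lemma \ref{qc}, $f$ is coercive on $V$, and its only minimizer there is $0$. Conditioning as in the proof of Theorem \ref{general}, we find that $g(X)$ and $g(P_{S_f}X)$ have the same law. In particular, $S_f\ne\{0\}$.

The law of $g(X)$ has no atoms, so there is a set $K=\{g\le t\}$ with $\mu_n(K)=\Phi(1)$. For $x\in V$, let $h(x)=P(x+P_{S_f}X\in K)$ be the Gaussian measure of the convex section $\{y\in S_f:x+y\in K\}$. Then
\begin{equation}\label{mean}
h(0)=\E\,h(P_VX)=\Phi(1).
\end{equation}
By Ehrhard's inequality and the convexity of $K$, the set
$$
D=\{(x,s)\in V\times\R:\ \Phi(s)<h(x)\}
$$
is convex. By (\ref{mean}), it has standard Gaussian measure $\Phi(1)$ and does not contain the point $(0,1)$. So there is a unit vector $(\xi,\tau)\in V\times\R$ with $D\subset\{(x,s):\langle\xi,x\rangle+\tau s\le\tau\}$. This half-space has measure $\Phi(\tau)$, which forces $\tau=1$ and $\xi=0$.

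Hence $h\le\Phi(1)$ everywhere, and (\ref{mean}) gives $h=\Phi(1)>1/2$ almost everywhere. A convex set of standard Gaussian measure greater than $1/2$ contains the origin. Therefore $x\in K$ for almost every $x\in V$, and since $K$ is closed, $V\subset K$. Lemma \ref{line} now gives $V\subset S_g$, so $f$ and $g$ are unlinked.
\end{proof}

\begin{rem}\label{rem-ex}
In Theorem \ref{main}, independence cannot be weakened to zero covariance. The polynomials $(x_1-2^{-1/2})^2$ and $(x_1+2^{-1/2})^2$ are uncorrelated but not unlinked, and the same is true of $x_1^2$ and $x_1$.

Nor can $g$ be an arbitrary continuous quasi-convex function, even if it is bounded. On $\R^2$ take
$$
f(x)=x_1^2,\qquad g(x)=\min\{1,\Phi(x_2)/\Phi(x_1)\}.
$$
For $0<t<1$ we have $\{g\le t\}=\{x_2\le\Phi^{-1}(t\Phi(x_1))\}$. This set is convex, because Ehrhard's inequality for the quadrants $(-\infty,x_1]\times(-\infty,\Phi^{-1}(t)]$ shows that $\Phi^{-1}(t\Phi(x_1))$ is concave in $x_1$. Moreover, $P(g(X)\le t\mid X_1)=t\Phi(X_1)$, so $P(g(X)\le t\mid X_1^2)=t/2$. Thus $f(X)$ and $g(X)$ are independent, although $g$ depends on $x_1$.
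\end{rem}

\begin{rem}\label{rem-left}
Independence and unlinking are unaffected if $f$ or $g$ is composed with a strictly increasing function. So Theorem \ref{main} (i) also covers strictly increasing functions of convex polynomials. These include all quasi-convex polynomials of odd degree, since each of them is a monotone polynomial of one linear form \cite[Proposition 4.6]{AOPT}.

One case of the quasi-convex problem is not decided here. It is the case in which neither polynomial is minimized at the origin, and one of them has even degree, is unbounded below, and is not a strictly increasing function of a convex polynomial.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AOPT} A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, arXiv:1012.1908.

\bibitem{Baker} A. Baker, {\it Transcendental Number Theory}, Cambridge University Press, 1975.

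\bibitem{BS} M. Belkin, K. Sinha, Polynomial learning of distribution families, arXiv:1004.4864.

\bibitem{Berg} C. Berg, The cube of a normal distribution is indeterminate, Ann. Probab. 16 (1988), 910--913.

\bibitem{BB06} S. K. Bhandari, A. Basu, On the unlinking conjecture of independent polynomial functions, J. Multivariate Anal. 97 (2006), 1355--1360.

\bibitem{BD94} S. K. Bhandari, S. DasGupta, Unlinking theorem for symmetric convex functions, in: {\it Multivariate Analysis and Its Applications}, IMS Lecture Notes Monogr. Ser. 24, 1994, 137--141.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{Ehr} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53 (1983), 281--301.

\bibitem{Har05} G. Harg\'e, Characterization of equality in the correlation inequality for convex functions, the U-conjecture, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005), 753--765.

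\bibitem{HH} H.-J. Hong, Z.-C. Hu, Unlinking theorem for symmetric quasi-convex polynomials, arXiv:2012.14568.

\bibitem{KLR73} A. M. Kagan, Yu. V. Linnik, C. R. Rao, {\it Characterization Problems in Mathematical Statistics}, Wiley, 1973.

\bibitem{MR} B. Malgrange, J.-P. Ramis, Fonctions multisommables, Ann. Inst. Fourier 42 (1992), 353--368.

\bibitem{MNPP16} D. Malicet, I. Nourdin, G. Peccati, G. Poly, Squared chaotic random variables: new moment inequalities with applications, J. Funct. Anal. 270 (2016), 649--670.

\bibitem{NT} S. Nakamura, H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, arXiv:2504.04337.

\bibitem{Royen} T. Royen, A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014), 139--145.

\bibitem{Schulz} H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. 40 (1991), 1267--1275.

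\bibitem{ZL} A. A. Singer, Yu. V. Linnik, On polynomial statistics for the normal and related laws, Theory Probab. Appl. 9 (1964), 494--497.

\bibitem{SSW} L. Slot, D. Steurer, M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.

\end{thebibliography}

\end{document}
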